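# Online Clustering with Arbitrarily Many Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online clustering with experts, each of $n$ clusterings reports its center nearest to a point that the learner has not yet seen. Known regret bounds treat these reports as arbitrary predictions and grow like $\ln n$. However, each report also confines the unseen point to a Voronoi cell. We show that this caps the cost of adding experts. For experts holding fixed sets of $k$ centers in the unit ball, the minimax regret over $T$ rounds is
$$(1+o(1))\min\{2\ln n,\ k\ln T\}$$
for each fixed $k$, uniformly over all dimensions $d\ge2$. A bound of $O(k\ln T)$, again free of $n$ and $d$, holds when the clusterings are hidden from the learner and acquire their centers over time. We also remove $n$ from the regret of tracking a sequence of clusterings.

## 1 Introduction

Choromanska and Monteleoni [4] introduced the following protocol. Each of $n$ experts holds $k$ centers and reports the one nearest to the next point $x_t$. The learner outputs a single center, sees $x_t$, and pays the squared distance. For data in the unit ball, their Theorem 2 bounds the regret by $8\ln n$ in these units. Their Theorem 3 adds a further term of order $\ln n$ for each switch between experts.

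The advice in this protocol is computed from the point to be predicted. Lemma 2 of [4] addresses one consequence: an approximation algorithm cannot always report $x_t$ itself. The regret analysis, however, never uses the fact that a reported center is the *nearest* one. A new expert is one more competitor, but it is also one more constraint on $x_t$. Does the regret really keep growing with $n$?

For fixed clusterings in low dimension, it does not. The $k$-means loss is Lipschitz in the centers, so keeping one expert from each cell of a fine grid gives regret $O(kd\ln T)$. In high dimension this bound is vacuous. Even for $k=2$, the experts may then split the data along exponentially many nearly orthogonal hyperplanes.

We prove that these partitions cost nothing to first order. The regret is at most $(1+o(1))k\ln T$, which is the cost of estimating $k$ means when the cluster of each point is given. A matching lower bound already holds in the plane. Thus any family of fixed clusterings, in any dimension, is asymptotically no harder than $T^{k/2}$ arbitrary experts. The result is information-theoretic: our learner is deterministic, but we do not claim that it is efficient.

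### 1.1 Related work

The term $2\ln n$ is the classical square-loss bound for arbitrary experts [18]. For $k=1$, the dimension-free value $(1+o(1))\ln T$ is due to Takimoto and Warmuth [17]. For $k\ge2$, we know of no earlier bound that is polylogarithmic in $T$ and independent of both $n$ and $d$.

In a related game, the learner receives no advice and outputs $k$ centers. Cohen-Addad et al. [5] obtain regret $\tilde O(\sqrt T)$ there, with polynomial dependence on $k$ and $d$. Gogate et al. [9] obtain dimension-free regret $\tilde O(T^{3/4})$ against oblivious streams. Like [9], we separate the labeling of points from the estimation of centers by running means. Hints can yield logarithmic regret in online linear optimization [6], and low-rank losses yield bounds independent of $n$ [11]. Neither result covers nearest-center advice.

Our proof borrows several tools:

- minimax duality [1] and the negative quadratic term of online regression [15];
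- the reduction of nearest-neighbor search to few ball queries [10, 16];
- the perceptron bound [14] and the encoding of a learner by its updates [3];
- Meyerson's sampling rule [13];
- Gaussian change of measure, as used for margins [12] and for statistical $k$-means [2].

## 2 Preliminaries

Let $B$ be the unit ball of $\mathbb R^d$. For a ball of radius $R$, all bounds scale by $R^2$. We assume $T\ge3$, and write $X\lesssim Y$ when $X\le KY$ for an absolute constant $K$.

**Definition 1.** A *codebook* is a nonempty set $C\subset B$ of at most $k$ centers. The *cell* of $c\in C$ is the convex set $\{x\in B:\|x-c\|=\operatorname{dist}(x,C)\}$. A *growing codebook* is a sequence of codebooks $C_1\subseteq\dots\subseteq C_T$. It is *fixed* if all its terms are equal.

**Definition 2 (expert game).** The adversary announces codebooks $C^1,\dots,C^n$. In round $t$ it chooses $x_t\in B$, and each expert $e$ reports a center $c_t^e\in C^e$ nearest to $x_t$. The learner predicts $p_t\in B$ and then sees $x_t$. We write $\operatorname{Reg}(n,k,d,T)$ for the minimax value, over deterministic learners, of
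$$\sum_t\|x_t-p_t\|^2-\min_e\sum_t\|x_t-c_t^e\|^2 .$$

**Definition 3 (cell game).** In round $t$ the adversary announces a nonempty set $P_t\subseteq B$, the learner predicts $p_t\in B$, and the adversary reveals $x_t\in P_t$. A growing codebook *fits* the play if each $P_t$ lies in a single cell of $C_t$. Its loss is $\sum_t\operatorname{dist}(x_t,C_t)^2$.

In the expert game, let $P_t$ be the intersection of the $n$ reported cells. Then every expert fits, so upper bounds for the cell game apply for every $n$.

## 3 The algorithm

Fix a comparator class: either the fixed codebooks that fit or the growing codebooks that fit. For a complete history $h$, let $L^*(h)$ be the infimum of the comparator losses, and put $\Phi(h)=-L^*(h)$. For shorter histories define
$$\Phi(h)=\sup_P\ \min_{p\in B}\ \sup_{x\in P}\big[\|x-p\|^2+\Phi(h,P,x)\big].$$
Given $h$ and $P_t$, the algorithm predicts a minimizing $p$. By telescoping, its regret is at most $\Phi(\emptyset)$. The work lies in bounding this number.

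## 4 Performance guarantees

### 4.1 Regret bounds

**Theorem 1.** *There is an absolute constant $K$ with the following properties in the cell game.*

*(a) For every $\varepsilon\in(0,1]$, the regret against all fixed codebooks that fit is at most*
$$(1+\varepsilon)k\ln T+K\varepsilon^{-6}k\ln(2k\ln T).$$

*(b) The regret against all growing codebooks that fit is at most $Kk\ln T$.*

**Theorem 2.** *(a) For fixed $k$, as $n,T\to\infty$, uniformly in $d\ge2$,*
$$\operatorname{Reg}(n,k,d,T)=(1+o(1))\min\{2\ln n,\ k\ln T\}.$$

*(b) For all $n\ge2$, $d>k$ and $T\ge64k^2$, we have $\operatorname{Reg}(n,k,d,T)=\Theta(\min\{\ln n,k\ln T\})$ with absolute constants.*

*The lower bounds also hold for randomized learners on oblivious streams.*

**Corollary 1.** *The following hold for any number of experts.*

*(a) Suppose that each expert has a growing codebook, and the learner sees only the reported centers. Then regret $O(k\ln T)$ is achievable.*

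*(b) Suppose that the experts announce a possibly new codebook in every round. Given $s$, regret $O((s+1)k\ln T)$ is achievable against every sequence of experts along which the codebook changes at most $s$ times.*

### 4.2 Main lemmas

A *random adversary* assigns to each history a set $P_t$ and a finitely supported distribution $\nu_t$ on $P_t$, and draws $x_t\sim\nu_t$. Let $m_t$ be the mean of $\nu_t$, and let $\xi_t=x_t-m_t$. A quantity is *predictable* if it is determined before $x_t$ is drawn, as $m_t$ is.

**Lemma 1.** *$\Phi(\emptyset)\le\sup\mathbb E\big[\sum_t\|\xi_t\|^2-L^*\big]$, where the supremum is over random adversaries.*

Fix a random adversary. For each of its finitely many outcomes, choose a comparator with loss at most $L^*+1$. List its centers $c_1,c_2,\dots$ in order of birth, that is, of first membership in $C_t$. Let $c_{i_t}\in C_t$ be a center whose cell contains $P_t$. By convexity, this cell also contains $m_t$.

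The labels $i_t$ depend on the future, through the choice of comparator. We replace them by labels $j_t$ that are predictable once a short code is given. A *code* is a nonempty finite string $\theta$ of nonnegative integers. Its *length* is $|\theta|=3\sum_l\ln(\theta_l+2)$, so that $\sum_\theta e^{-|\theta|}\le1$. Put
$$\rho_t^*=\|m_t-c_{i_t}\|,\qquad \rho_t=\|m_t-c_{j_t}\|,\qquad V^*=\sum_t(\rho_t^*)^2,\qquad V=\sum_t\rho_t^2 .$$
Fix $0<\varepsilon\le1/10$. Set $H=\varepsilon^{-6}k\ln(2k\ln T)$ for fixed comparators, and add $k\ln T$ to $H$ for growing ones. Let $U=(U_1,\dots,U_T)$ be uniform on $[0,1]^T$ and independent of the play. It is used only in the analysis.

**Lemma 2.** *There is a rule computing a label $j_t\in\{1,\dots,k\}$ from a code, $U$, and $m_1,\dots,m_t$, with the following property. For every outcome one can choose a code $\hat\theta$, depending on the outcome and $U$, such that $c_{j_t}\in C_t$ for all $t$ and*
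$$\mathbb E_U\big[V-V^*+|\hat\theta|\big]\lesssim\varepsilon V^*+H .$$

We use these labels from now on. Note that $\rho_t\ge\rho_t^*$. Define
$$g_t(x)=\|x-c_{j_t}\|^2-\|x-c_{i_t}\|^2,\qquad G=\sum_tg_t(x_t),\qquad A=\sum_t\big(\|\xi_t\|^2-\|x_t-c_{j_t}\|^2\big).$$
Then $\sum_t\|\xi_t\|^2-L^*\le A+G+1$.

**Lemma 3.** *For $0\le\lambda\le1/2$,*
$$\mathbb E[A+\lambda V]\le(1+7\lambda)\big(k(4+\ln T)+2\,\mathbb E|\hat\theta|\big).$$

**Lemma 4.** $\ \mathbb EG\lesssim\varepsilon\,\mathbb EV+H$.

Lemma 4 is where the advice is used. The function $g_t$ is affine, and it is nonnegative on the *whole* support of $\nu_t$. A label that is nearly right for $m_t$ is therefore rarely far from right for $x_t$. The proof makes this uniform over codebooks, with no dependence on $d$.

## A Further discussion

**Why the nearest center matters.** Suppose that all experts hold $\{-u,u\}$ for a unit vector $u$, but may report either center. Let their reports realize every sign pattern over $q=\min\{T,\lfloor\log_2n\rfloor\}$ rounds, and draw $x_t=\pm u$ by fair coins. The learner loses at least $q$ in expectation, while one expert loses nothing. So having few centers is not enough. The same example applies to experts whose single center moves in every round.

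**Scope.** The sliding-window experts of [4] may re-cluster in every round. Corollary 1(b) is useful for them only when the comparator's codebook changes rarely. We leave open an efficient algorithm, the leading constant for growing codebooks, and the sharp value for $d=1$.

## B Proofs

We begin with four general lemmas. The first three are standard.

**Lemma 5.** *Let $\pi$ be a measure of mass at most one, and suppose $\mathbb Ee^{Y_\omega}\le1$ for every $\omega$. Then every data-dependent distribution $Q$ satisfies $\mathbb E\int Y_\omega\,dQ\le\mathbb E\,\mathrm{KL}(Q\|\pi)$.*

*Proof.* Jensen's inequality gives $\int Y\,dQ-\mathrm{KL}(Q\|\pi)\le\ln\int e^Yd\pi$. Take expectations and apply Jensen's inequality again. □

**Lemma 6.** *Let $y_t$ have conditional mean $m_t$ and norm at most $R$. Let $(q_t^\theta)$ be countably many predictable sequences, with lengths satisfying $\sum_\theta e^{-|\theta|}\le1$. For any data-dependent $\hat\theta$,*
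$$\mathbb E\sum_t\big(\|y_t-m_t\|^2-\|y_t-q_t^{\hat\theta}\|^2\big)\le2R^2\,\mathbb E|\hat\theta|.$$

*Proof.* Fix $\theta$ and put $u=q_t^\theta-m_t$. The summand is $D_t=2\langle y_t-m_t,u\rangle-\|u\|^2$. Its first term is centered and ranges over an interval of length $4R\|u\|$. By Hoeffding's lemma, $e^{D_t/(2R^2)}$ has conditional mean at most one. Apply Lemma 5 with $Q$ a point mass. □

**Lemma 7.** *Let $\|y_1\|,\dots,\|y_N\|\le R$. Let $\mu_l$ be the mean of the first $l$ points, with $\mu_0=0$. For every $c$,*
$$\sum_l\|y_l-\mu_{l-1}\|^2\le\sum_l\|y_l-c\|^2+R^2(4+\ln N).$$

*Proof.* The case $N=1$ is clear. Let $S_l\le lR^2$ be the optimal $1$-means cost of the first $l$ points. For $l\ge2$ we have $S_l-S_{l-1}=\frac{l-1}{l}\|y_l-\mu_{l-1}\|^2$. Summing by parts, the left side exceeds $S_N$ by
$$\|y_1\|^2+\frac{S_N}{N-1}+\sum_{l=2}^{N-1}\frac{S_l}{l(l-1)}\le R^2(4+\ln N).\qquad\square$$

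An *$r$-group* is a connected component of the graph joining centers of $C_T$ at distance at most $r$. Fix a minimum spanning tree of $C_T$. Its edges of length at most $r$ span each $r$-group. Let $\ell(r)$ be their total length.

**Lemma 8.** *(a) Let $Z\subseteq C_T$ have pairwise distances greater than $\delta$. Suppose that each $z\in Z$ shares its $r$-group with a center at distance greater than $\delta$ from $z$. Then $|Z|\le2\ell(r)/\delta$.*

*(b) If $r$ ranges over a geometric progression of ratio $q>1$, then $\sum_r\ell(r)/r\le kq/(q-1)$.*

*Proof.* The balls of radius $\delta/2$ about $Z$ are disjoint. From the center of each ball, a path of tree edges of length at most $r$ leads out of it. Each ball thus contains at least $\delta/2$ of the length counted by $\ell(r)$, which proves (a). In (b), each of the fewer than $k$ edges contributes at most $\sum_{a\ge0}q^{-a}$. □

### B.1 Proof of Lemma 1

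For any bounded function $F$ on $P$,
$$\min_{p\in B}\sup_{x\in P}\big[\|x-p\|^2+F(x)\big]=\sup_\nu\min_{p\in B}\mathbb E_\nu\big[\|x-p\|^2+F(x)\big],$$
where $\nu$ ranges over finitely supported distributions on $P$. This is the minimax theorem [7] for a function that is affine in $\nu$, and convex and continuous in $p$ on a compact convex set. The inner minimum is attained at the mean of $\nu$.

At each history, choose $P$ and $\nu$ to come within $\eta$ of the suprema. The resulting random adversary achieves at least $\Phi(\emptyset)-T\eta$. Let $\eta\to0$. □

### B.2 Proof of Lemma 2

Fix the outcome, so that only $U$ is random. We construct the labels with knowledge of the comparator, and then show that a short code reproduces them.

**A list of sample points.** Start with an empty list $L_0$. Form $L_t$ by appending $m_t$ if $U_t\le\operatorname{dist}(m_t,L_{t-1})^2$. The distance to the empty list is infinite.

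Put $r_t=\max\{\rho_t^*,T^{-1/2}\}$, and classify rounds by $(i_t,\lfloor\log_2r_t\rfloor)$. There are $O(k\ln T)$ classes. Once a class has a point in the list, each later $m_t$ of that class is appended with probability at most $9r_t^2$. Hence
$$\mathbb E_U|L_T|\lesssim k\ln T+V^*.\tag{1}$$

**A family of balls.** Let $r$ range over the integer powers of $1+\varepsilon$ in $[T^{-1/2},2]$. For each $r$, scan the centers in order of birth, and keep a center if it is farther than $\varepsilon r$ from all those already kept. Every center is then within $\varepsilon r$ of a kept center born no later.

Let $\Pi$ consist of the pairs $(z,r)$ such that $z$ is kept at radius $r$ and some center lies at a distance in $(\varepsilon r,3r]$ from $z$. By Lemma 8,
$$|\Pi|\le\sum_r\frac{2\ell(3r)}{\varepsilon r}\lesssim k\varepsilon^{-2}.$$

**A test for each ball.** Fix $(z,r)\in\Pi$. Its *origin* $o$ is the first list point within $2r$ of $z$. Once $o$ exists, put $\phi(y)=(v,\|v\|^2,1)$, where $v=(y-o)/r$. A list point $y$ with $\|y-o\|\le4r$ is an *example* of sign

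- $\chi=+1$ if $\|y-z\|\le(1+\varepsilon/4)r$;
- $\chi=-1$ if $\|y-z\|\ge(1+3\varepsilon/4)r$.

Start with $w=0$. Whenever the list grows, repeat the following as long as possible: choose an example with $\chi\langle w,\phi(y)\rangle\le1$, and add $\chi\phi(y)$ to $w$.

The function $(1+\varepsilon/2)^2-\|y-z\|^2/r^2$ equals $\langle w^*,\phi(y)\rangle$ for a vector $w^*$ of norm $O(1)$. Every example has $\chi\langle w^*,\phi(y)\rangle\ge\varepsilon/2$. After $M$ updates, therefore, $\langle w^*,w\rangle\ge M\varepsilon/2$ and $\|w\|^2\lesssim M$. It follows that $M\lesssim\varepsilon^{-2}$ and $\|w\|\lesssim1/\varepsilon$ throughout.

In round $t$, the test uses its state after processing $L_{t-1}$. It says *yes* if $o$ exists, $\|m_t-o\|\le3r$, and $\langle w,\phi(m_t)\rangle>0$. A yes implies $\|m_t-z\|\le5r$. The test *errs* if it says no while $\|m_t-z\|\le r$, or yes while $\|m_t-z\|>(1+\varepsilon)r$.

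**Errors are rare.** We claim that, for a small absolute constant $\kappa\le1/4$, an error in round $t$ implies two things:

- appending $m_t$ would change the state of the test;
- $\operatorname{dist}(m_t,L_{t-1})\ge\kappa\varepsilon r$.

If there is no origin, then $\|m_t-z\|\le r$, while every list point is farther than $2r$ from $z$. Both claims follow.

Otherwise, $\|m_t-o\|\le3r$, and $m_t$ would be an example with $\chi\langle w,\phi(m_t)\rangle\le0$. This gives the first claim. A list point $y$ within $\kappa\varepsilon r$ of $m_t$ would be an example of the same sign. It would satisfy
$$\chi\langle w,\phi(y)\rangle\le\|w\|\,\|\phi(y)-\phi(m_t)\|\lesssim\kappa.$$
For small $\kappa$ this contradicts the stopping rule, which gives the second claim.

Whether the test errs in round $t$ is determined before $U_t$ is drawn. Each error thus causes a change of state with conditional probability at least $(\kappa\varepsilon r)^2$. There are $O(\varepsilon^{-2})$ changes in total, so
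$$r^2\,\mathbb E_U[\text{number of errors of }(z,r)]\lesssim\varepsilon^{-4}.\tag{2}$$

**The labels.** Among the pairs $(z,r)\in\Pi$ with $z\in C_t$ whose tests say yes, choose one of smallest radius, breaking ties by index. Set $c_{j_t}=z$. If there is no such pair, set $j_t=1$.

Suppose that
$$\rho_t>(1+\varepsilon)^2\max\{\rho_t^*/(1-\varepsilon),\ T^{-1/2}\}.$$
We show that some test of radius at least $\rho_t/5$ errs. Choose an allowed radius $r'$ with $(1+\varepsilon)r'<\rho_t\le(1+\varepsilon)^2r'$. Let $z'\in C_t$ be a center kept at radius $r'$ and within $\varepsilon r'$ of $c_{i_t}$. Then $\|m_t-z'\|\le r'$, so $\|z'-c_{j_t}\|\in(\varepsilon r',3r']$. Hence $(z',r')\in\Pi$.

If this test says no, it errs, and $r'\ge\rho_t/5$. If it says yes, the label came from a pair $(c_{j_t},r)$ with $r\le r'$. That test errs because $\rho_t>(1+\varepsilon)r$, and its yes implies $\rho_t\le5r$.

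Summing over rounds and using (2), we obtain
$$\mathbb E_UV\le\frac{(1+\varepsilon)^4}{(1-\varepsilon)^2}V^*+O(k\varepsilon^{-6}).$$

**The code.** Record the number of centers, their birth times, and $|\Pi|$. For each pair in $\Pi$, record:

- the indices of its center and radius;
- the list position of its origin, or $0$ if there is none;
- the number of updates, and the list position and sign of each update, in order.

The decoder builds the list from $U$ and $m_1,\dots,m_t$. Once the origin of a test is in $L_{t-1}$, the decoder performs the longest prefix of its updates that uses only points of $L_{t-1}$. This reproduces the state of the test, because every batch of updates after the origin's arrival begins with the newly appended point. The decoder therefore recovers the labels without knowing any center. A malformed code yields the constant label $1$.

The birth times have total length $O(k)$ for fixed codebooks and $O(k\ln T)$ for growing ones. The rest of the code consists of $O(k\varepsilon^{-4})$ integers, each $O(k\varepsilon^{-2}\ln T+|L_T|)$. By (1) and Jensen's inequality,
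$$\mathbb E_U|\hat\theta|\lesssim H+k\varepsilon^{-4}\ln(1+V^*).$$
Finally, the inequality $\ln y\le\alpha y+\ln(1/\alpha)$ with $\alpha=\varepsilon^5/k$ gives
$$k\varepsilon^{-4}\ln(1+V^*)\lesssim\varepsilon V^*+H.\tag{3}$$
This completes the proof. □

### B.3 Proof of Lemma 3

Put $y_t=m_t+\xi_t/(1-\lambda)$. This vector has conditional mean $m_t$ and norm at most $R=(1+\lambda)/(1-\lambda)$. Expanding the squares gives
$$A+\lambda V=(1-\lambda)\sum_t\big(\|y_t-m_t\|^2-\|y_t-c_{j_t}\|^2\big).$$

Condition on $U$. For each code $\theta$, let $q_t^\theta$ be the mean of the earlier $y_s$ that received the same label as round $t$ under $\theta$. If there are none, let $q_t^\theta=0$. These sequences are predictable. Applying Lemma 7 to each label gives
$$\sum_t\|y_t-c_{j_t}\|^2\ge\sum_t\|y_t-q_t^{\hat\theta}\|^2-R^2k(4+\ln T).$$
Now apply Lemma 6, and use $(1-\lambda)R^2\le1+7\lambda$. □

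### B.4 Proof of Lemma 4

Let $\rho\le2$ and $\sigma$ range over integer powers of two. A round has *type* $(\rho,\sigma)$ if
$$\rho/2<\rho_t\le\rho\qquad\text{and}\qquad\sigma\le g_t(x_t)<2\sigma.$$
Every round with $g_t(x_t)>0$ has a type. In such a round $\|c_{i_t}-c_{j_t}\|\le2\rho$, so $\sigma\le8\rho$. A round with $\sigma<\varepsilon\rho^2$ contributes at most $8\varepsilon\rho_t^2$ to $G$. If $N_{\rho,\sigma}$ counts the rounds of each type, then
$$G\le8\varepsilon V+\sum_\rho\ \sum_{\varepsilon\rho^2\le\sigma\le8\rho}2\sigma N_{\rho,\sigma}.\tag{4}$$
Fix a pair $(\rho,\sigma)$ in this sum. We construct predictable sets $E_t$ that detect rounds of this type.

**Landmarks.** Call $m_t$ a *landmark* if it is farther than $\rho/16$ from all earlier landmarks. It is *visible* from round $t$ on. Every $m_t$ is thus within $\rho/16$ of a visible landmark. At most $k$ landmarks lie within $\rho/32$ of $C_T$, so there are at most $k+(32/\rho)^2V^*$ landmarks in total.

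Let $y_i$ be the first landmark within $\rho/8$ of $c_i$, and let $b_i$ be the first within $4\rho$ of $c_i$. Either may fail to exist, in which case it is never visible. Call round $t$ *active* if both of the following hold:

- $b_{j_t}$ is visible and $\|m_t-b_{j_t}\|\le5\rho$;
- $y_{j_t}$ is not visible, or $\|m_t-y_{j_t}\|>\rho/4$.

The triangle inequality gives
$$\rho/2<\rho_t\le\rho\ \Longrightarrow\ t\text{ is active}\ \Longrightarrow\ \rho/16<\rho_t\le9\rho.\tag{5}$$
For the lower bound on the right, note that $\rho_t\le\rho/16$ would make $y_{j_t}$ visible and within $3\rho/16$ of $m_t$. In particular, each round is active for at most eight values of $\rho$.

**A forest on the centers.** Below, "group" means $2\rho$-group. Let $\bar a=\lceil\log_2(4k/\rho)\rceil$. In each group choose nested sets $Z_0\subseteq\dots\subseteq Z_{\bar a-1}$, where $Z_a$ is maximal subject to having pairwise distances greater than $\rho2^{-a}$. Let $Z_{\bar a}$ be the whole group.

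The *level* $a(i)$ is the least $a$ with $c_i\in Z_a$. Centers of level zero are *roots*. Give each center of level $a\ge1$ a parent in $Z_{a-1}$ within distance $\rho2^{1-a}$. Levels strictly decrease toward the root, so every center is within $2\rho$ of its root.

Put $\psi(c)=(2c,-\|c\|^2)$ and $\bar x=(x,1)$. The map $\psi$ is $3$-Lipschitz on $B$, and
$$\langle\psi(c_i)-\psi(c_j),\bar x\rangle=\|x-c_j\|^2-\|x-c_i\|^2.$$
For a non-root, let $v_i=\psi(c_i)-\psi(c_{\operatorname{parent}(i)})$. For a root, let
$$v_i=[\psi(c_i)-\psi(b_i)]-[\psi(c_f)-\psi(b_f)],$$
where $c_f$ is the first root of its group. Here and in the definition of $\Psi$ below, a nonexistent $b_i$ is read as $c_i$. In all cases $\|v_i\|\le24\rho2^{-a(i)}$.

A center of level $a<\bar a$ with $v_i\ne0$ lies in a group with $|Z_a|\ge2$. By Lemma 8(a), there are at most $2^{a+1}\ell(2\rho)/\rho$ such centers. There are at most $k$ centers of level $\bar a$. Therefore
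$$\sum_i2^{a(i)/2}\|v_i\|^2\lesssim\rho^2\Gamma_\rho,\qquad\text{where }\ \Gamma_\rho=\frac{\ell(2\rho)}{\rho}+\rho.\tag{6}$$
By Lemma 8(b), $\sum_\rho\Gamma_\rho\lesssim k$.

**The detector.** For vectors $w=(w_i)$ in $\mathbb R^{d+1}$, define
$$\Psi_i(w)=\psi(b_{\operatorname{root}(i)})+\sum_lw_l,$$
where $l$ runs over the path from $i$ to its root, including both ends. For centers in the same group, telescoping gives $\Psi_i(v)-\Psi_j(v)=\psi(c_i)-\psi(c_j)$.

If round $t$ is inactive, let $E_t=\emptyset$. Otherwise, let $E_t$ consist of the points $x$ such that
$$\langle\Psi_i(w)-\Psi_{j_t}(w),\bar x\rangle\ge\sigma/2\tag{7}$$
for some $c_i\in C_t$ in the group of $c_{j_t}$ with $b_{\operatorname{root}(i)}$ and $b_{\operatorname{root}(j_t)}$ both visible.

Extend $\hat\theta$ to a code $\hat\vartheta$ by recording each center's group, level and parent, and the positions of $y_i$ and $b_i$ among the landmarks. Then
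$$|\hat\vartheta|\lesssim|\hat\theta|+k\ln\big(8k(1+V^*)/\rho\big).$$
The set $E_t$ can be computed from $\hat\vartheta$, $w$, $U$ and $m_1,\dots,m_t$.

Condition on $U$, and apply the same computation to an arbitrary fixed pair $(\vartheta,w)$. Take $E_t=\emptyset$ if $\vartheta$ is malformed. The resulting sets are predictable. Since $1+(e-1)p\le e^{2p}$,
$$\mathbb E\exp\sum_t\big(\mathbf 1\{x_t\in E_t\}-2\nu_t(E_t)\big)\le1.\tag{8}$$

**Change of measure.** Put
$$\delta=\tfrac12(\varepsilon\rho^2/\sigma)^2,\qquad\tau^2=\frac{\sigma^2}{448\ln(k/\delta)}.$$
The prior $\pi$ gives $\vartheta$ weight $e^{-|\vartheta|}$. It then draws independent $w_i\sim N(0,\tau^22^{-a(i)/2}I)$, using the levels recorded in $\vartheta$. The posterior $Q$ fixes $\vartheta=\hat\vartheta$ and shifts the means to $v_i$. By (6),
$$\mathrm{KL}(Q\|\pi)\lesssim|\hat\vartheta|+\frac{\rho^2}{\sigma^2}\,\Gamma_\rho\ln(k/\delta).$$

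Fix $x\in B$. Under $Q$, the left side of (7) is Gaussian with mean $\|x-c_{j_t}\|^2-\|x-c_i\|^2$. Its variance is at most $4\tau^2\sum_{a\ge0}2^{-a/2}\le14\tau^2$. This has two consequences.

First, suppose that round $t$ has type $(\rho,\sigma)$. It is active by (5). The centers $c_{i_t}$ and $c_{j_t}$ share a group. Their roots are within $3\rho$ of $m_t$, so both required landmarks are visible. Taking $i=i_t$ gives $Q(x_t\in E_t)\ge1/2$.

Second, suppose that $x$ is in the support of $\nu_t$ and $g_t(x)<\sigma/4$. Since $x$ lies in the cell of $c_{i_t}$, the mean is below $\sigma/4$ for every $c_i\in C_t$. A union bound gives
$$Q(x\in E_t)\le k\,e^{-\sigma^2/(448\tau^2)}=\delta.$$

Applying Lemma 5 to (8), we conclude that
$$\mathbb EN_{\rho,\sigma}\lesssim\mathbb E\Big[\sum_{t\text{ active}}\big(\nu_t(g_t\ge\sigma/4)+\delta\big)+|\hat\vartheta|+\frac{\rho^2}{\sigma^2}\,\Gamma_\rho\ln(k/\delta)\Big].$$

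**Summing over scales.** Multiply by $\sigma$ and sum as in (4). There are four terms.

1. On the support of $\nu_t$ we have $g_t\ge0$, so $\sum_\sigma\sigma\mathbf 1\{g_t\ge\sigma/4\}\le8g_t$. Since $g_t$ is affine, its mean is $g_t(m_t)=\rho_t^2-(\rho_t^*)^2$. Each round is active at no more than eight scales $\rho$. The first term therefore totals $O(V-V^*)$.
2. We have $\sum_{\sigma\ge\varepsilon\rho^2}\sigma\delta\le\varepsilon\rho^2$. By (5), the second term totals $O(\varepsilon V)$.
3. We have $\sum_{\sigma\le8\rho}\sigma\le16\rho$. Summing over $\rho\le2$, the third term totals $O\big(|\hat\theta|+k\ln(2k(1+V^*))\big)$.
4. For fixed $\rho$, the ratio $u=\sigma/(\varepsilon\rho^2)\ge1$ runs through a progression of ratio two. The fourth term totals
$$\sum_\rho\frac{\Gamma_\rho}{\varepsilon}\sum_u\frac{\ln(2ku^2)}{u}\lesssim\frac{k\ln(2k)}{\varepsilon}.$$

By Lemma 2, inequality (3), and $V^*\le V$, the expected total is $O(\varepsilon\,\mathbb EV+H)$. □

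### B.5 Proof of Theorem 1

Lemmas 2, 3 and 4 give an absolute constant $K_0\ge5$ such that, for all $\lambda\in[0,1/2]$,
$$\mathbb E[A+G+1]\le(1+7\lambda)k\ln T+(K_0\varepsilon-\lambda)\,\mathbb EV+K_0H.$$
For $\varepsilon\le1/(2K_0)$, choose $\lambda=K_0\varepsilon$. Lemma 1 then yields
$$\Phi(\emptyset)\le(1+7K_0\varepsilon)k\ln T+K_0H.$$
Replacing $\varepsilon$ by $\varepsilon/(7K_0)$ proves (a).

For (b), take $\varepsilon$ constant. If $k\le T$, then $H\lesssim k\ln T$. If $k>T$, predicting $0$ shows that $\Phi(\emptyset)\le T\le k$. □

### B.6 Proof of Theorem 2

**Upper bounds.** Theorem 1(a) gives the bounds in terms of $k\ln T$. For the bound $2\ln n$, let the adversary announce any $n$ points of $B$ as advice and then choose any $x_t\in B$. Section 3 and Lemma 1 apply unchanged, with the advice as the announcement and $L^*$ the best expert's loss. Lemma 6, with every length equal to $\ln n$, bounds the value by $2\ln n$.

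**The lower bound construction.** Choose integers $k'\le k$ and $N$ with $k'N\le T$. Choose $y_1,\dots,y_{k'}\in\mathbb R^{d-1}$ of norm at most $\eta<1$, with pairwise distances at least $\gamma\in(0,1]$. Put $h=\sqrt{1-\eta^2}$ and $\alpha=\gamma^2/5$.

Take $\lceil\sqrt N\rceil$ grid points in $[-\alpha,\alpha]$ such that every point of this interval is within $\alpha/\sqrt N$ of one of them. The experts are the codebooks $\{(h\tilde\mu_j,y_j):j\le k'\}$ with each $\tilde\mu_j$ in the grid. We require $\lceil\sqrt N\rceil^{k'}\le n$, and pad with duplicates.

Draw $\mu_1,\dots,\mu_{k'}$ independently from the density $\alpha^{-1}\cos^2(\pi\mu/(2\alpha))$ on $[-\alpha,\alpha]$. For each $j$, present $N$ points $(hz,y_j)$, with independent signs $z\in\{-1,1\}$ of mean $\mu_j$. Since
$$h^2(1+\alpha)^2<h^2(1-\alpha)^2+\gamma^2,$$
every expert reports its $j$th center, whatever the sign. The advice thus reveals nothing about the signs.

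The van Trees inequality [8] states that the Bayes squared error of any estimator is at least $1/(\mathbb EI_{\rm data}+I_{\rm prior})$, where $I$ denotes Fisher information. Here $I_{\rm prior}=\pi^2/\alpha^2$, and $l$ signs give $I_{\rm data}\le l/(1-\alpha^2)$. After $l$ points of cluster $j$, the learner's expected loss therefore exceeds that of the true mean $(h\mu_j,y_j)$ by at least
$$\frac{h^2(1-\alpha^2)}{l+\pi^2/\alpha^2}.$$
For the expert obtained by rounding every $\mu_j$ to the grid, the excess is at most $h^2\alpha^2/N$. Fill any remaining rounds with a center of this expert. Summing over $l$ and $j$, the expected regret is at least
$$(1-\eta^2)\,k'\Big[(1-\alpha^2)\ln\big(1+N\alpha^2/\pi^2\big)-\alpha^2\Big].\tag{9}$$

**Part (a).** Take $k'=k$, and place the $y_j$ on a line with spacing $\gamma=\eta/k$. Let $N=\min\{\lfloor T/k\rfloor,\lfloor n^{1/k}\rfloor^2\}$. Then
$$k\ln N=\min\{k\ln T,\,2\ln n\}-O_k(1).$$
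In (9), let $n,T\to\infty$ and then $\eta\to0$.

**Part (b).** For $2\le n<8$, use the experts $\{u\}$ and $\{-u\}$ for a unit vector $u$. A constant stream with a random sign gives expected regret at least one.

For $n\ge8$, let the $y_j$ be orthogonal vectors of norm $1/2$, so that $\gamma^2=1/2$ and $\alpha=1/10$. The bracket in (9) is $\Omega(\ln N)$ for $N\ge64$. Take
$$k'=\min\{k,\lfloor\log_8n\rfloor\},\qquad N=\min\{\lfloor n^{1/k'}\rfloor^2,\lfloor T/k'\rfloor\}.$$
Since $T\ge64k^2$, we have $\lfloor T/k'\rfloor\ge\max\{64,\sqrt T\}$, and hence $N\ge64$. If $k'<k$, then (9) is $\Omega(k')=\Omega(\ln n)$. If $k'=k$, it is $\Omega(\min\{\ln n,k\ln T\})$. □

### B.7 Proof of Corollary 1

For (a), let $P_t$ be the set of points of $B$ for which, for every expert $e$, the report $c_t^e$ is nearest among $c_1^e,\dots,c_t^e$. The learner knows this set, and it contains $x_t$. The centers reported so far by any one expert form a growing codebook that fits and has that expert's loss. Apply Theorem 1(b).

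For (b), let $P_t$ be the intersection of the currently reported cells. There are at most $T^s$ partitions of the rounds into at most $s+1$ intervals. For each partition, run the algorithm afresh on each interval, predicting $0$ on intervals shorter than three rounds.

For the comparator's own partition, its codebook is fixed and fits on each interval. By Theorem 1(b), that run has regret $O((s+1)k\ln T)$. Combining all runs by the arbitrary-advice bound of Section B.6 adds at most $2s\ln T$. □
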